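# Optimal First-Order Complexity of Bilevel Optimization under Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel optimization describes learning tasks in which one training problem is nested inside another. Accelerated methods for the nonconvex–strongly-convex case were recently extended to an upper-level Hessian and a lower-level third derivative that are Hölder continuous, with exponents $\nu_f$ and $\nu_g$. This paper determines the deterministic oracle complexity of finding an $\epsilon$-stationary point in that setting, up to absolute constants, for all $(\nu_f,\nu_g)\in[0,1]^2$. The optimal accuracy exponent is $(4+3\nu)/(2+2\nu)$ with $\nu=\min\{\nu_f,\nu_g\}$. We attain it with a restarted, gradient-only method whose inner loops are warm-started by extrapolation. The method improves the known dependence on both the accuracy and the condition number, and it has no multiplicative logarithm. A hard instance built on a binary tree gives the matching lower bound.

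## 1 Introduction

Hyperparameter selection and data reweighting both require optimizing a loss that depends on the solution of a second problem. They are instances of

$$\min_{x\in\mathbb R^{d_x}}\varphi(x):=f(x,y^*(x)),\qquad y^*(x)=\operatorname*{arg\,min}_{y\in\mathbb R^{d_y}}g(x,y).\tag{1}$$

We take $g(x,\cdot)$ strongly convex and allow $f$ to be nonconvex. Implicit differentiation gives

$$\nabla\varphi(x)=\nabla_xf-\nabla^2_{xy}g\,v^*(x),\qquad v^*(x)=[\nabla^2_{yy}g]^{-1}\nabla_yf,\tag{2}$$

with derivatives evaluated at $(x,y^*(x))$. We seek an $\epsilon$-stationary point, meaning $\|\nabla\varphi(x)\|\le\epsilon$.

Let $\ell$ be the largest smoothness constant, $\kappa$ the condition number, and $\Delta$ the initial gap. When $\nabla^2_{xx}f$ and $\nabla^3g$ have Hölder exponents $\nu_f$ and $\nu_g$, Theorem 2 of [1] bounds the number of gradient evaluations by

$$\tilde{\mathcal O}\left(\frac\Delta\ell\,\kappa^{\frac{7+8\nu_f-2\nu_f\nu_g}{2+2\nu_f}}\Big(\frac\ell\epsilon\Big)^{2-\frac{\nu_f\nu_g}{2+2\nu_f}}\right).\tag{3}$$

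This leaves two questions: (i) must the gain over $\epsilon^{-2}$ depend on the product of the Hölder exponents, and (ii) what is the correct dependence on $\kappa$? We answer both by showing that the complexity is of order

$$\boxed{\ \mathcal N:=\frac\Delta\ell\left[\kappa^{\frac{4+3\nu_g}{2+2\nu_g}}\Big(\frac\ell\epsilon\Big)^{\frac{4+3\nu_f}{2+2\nu_f}}+\kappa^{\frac{7+4\nu_g}{2+2\nu_g}}\Big(\frac\ell\epsilon\Big)^{\frac{4+3\nu_g}{2+2\nu_g}}\right].\ }\tag{4}$$

### 1.1 Related Work

**Nonconvex optimization:** With Lipschitz gradients and Hessians, $\tilde{\mathcal O}(\epsilon^{-7/4})$ gradients suffice [2], and restarting removes the logarithm [3; 4]. Marumo and Takeda [5] obtained the exponent $(4+3\nu)/(2+2\nu)$ for $\nu$-Hölder Hessians, using unit momentum and averaging. Zhou [6] proved that $7/4$ is optimal in the Lipschitz case.

**Bilevel optimization methods:** Gradient-only penalty methods were developed in [7; 8]. For $\nu_f=\nu_g=1$, the best earlier bound we know is $\tilde{\mathcal O}(\kappa^{13/4}\epsilon^{-7/4})$. It is attained by [9], by [1], and by [8] with accelerated inner loops (see [10]). Finite-difference tracking of $v^*$ appears in [11; 13]. Zhou and Niu [12] use curvature-weighted norms and a strongly convex potential close to our $\psi$ below.

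**Bilevel lower bounds:** Chen, Ji and Zhang [10] proved $\Omega(\kappa^{9/4}\epsilon^{-7/4})$ for quadratic lower levels, without imposing a bound on $\nabla_yf$. They left the general case open. Our construction uses their idea of nesting lower-level chains, the block chains of [6], and the resisting oracle of [15]. Encoding a hard function through a bounded coupling with a scalar lower variable appears in the stochastic lower bounds of [13; 14].

Table 1: Examples of the complexity bounds, with $\ell=\Delta=1$.

| $(\nu_f,\nu_g)$ | Earlier upper bound | This work |
|---|---|---|
| $(1,1)$ | $\tilde{\mathcal O}(\kappa^{13/4}\epsilon^{-7/4})$ [1; 9; 10] | $\Theta(\kappa^{11/4}\epsilon^{-7/4})$ |
| $(1,\frac12)$ | $\tilde{\mathcal O}(\kappa^{7/2}\epsilon^{-15/8})$ [1] | $\Theta(\kappa^{3}\epsilon^{-11/6})$ |
| $(\frac12,\frac12)$ | $\tilde{\mathcal O}(\kappa^{7/2}\epsilon^{-23/12})$ [1] | $\Theta(\kappa^{3}\epsilon^{-11/6})$ |
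| $(\frac12,1)$ | $\tilde{\mathcal O}(\kappa^{10/3}\epsilon^{-11/6})$ [1] | $\Theta(\kappa^{7/4}\epsilon^{-11/6}+\kappa^{11/4}\epsilon^{-7/4})$ |

### 1.2 Our Contribution

1. Under the assumptions of [1], we give a method that uses $\mathcal O(\mathcal N)$ gradients after one initial lower-level solve.
2. Neither exponent is ever worse than in (3). The accuracy exponent is strictly smaller whenever $\nu_f>0$ and $0<\nu_g<1$. The exponent of $\kappa$ is strictly smaller unless $\nu_f=\nu_g=0$.
3. We prove that every deterministic method needs $\Omega(\mathcal N)$ queries, even with Hessian-vector products. Both terms in (4) are therefore necessary.

**Organization.** Section 2 gives the assumptions and a local rescaling. Section 3 describes the algorithm, and Section 4 states the complexity bounds. Section 5 constructs the hard instance, and Section 6 concludes. All proofs are in the appendix.

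**Notation.** Norms are Euclidean or operator norms, $\|u\|_H^2=\langle Hu,u\rangle$, and $D^q$ is the $q$-th derivative. The letter $C$ denotes absolute constants that may change between occurrences. The parameter $\theta>0$ is a sufficiently small absolute constant, and **$C$ never depends on $\theta$**.

## 2 Preliminaries

**Assumption 1** ([1, Assumption 1]). *The functions $f$ and $g$ are twice and three times differentiable, respectively. For some $\ell\ge\mu>0$ and $\nu_f,\nu_g\in[0,1]$:*

1. *$\varphi$ is bounded below.*
2. *$g(x,\cdot)$ is $\mu$-strongly convex, and $\|\nabla_yf\|\le\ell$.*
3. *$\nabla g,\nabla^2g,\nabla f,\nabla^2_{xy}f$ and $\nabla^2_{yy}f$ are $\ell$-Lipschitz.*
4. *$\nabla^2_{xx}f$ is $\nu_f$-Hölder and $\nabla^3g$ is $\nu_g$-Hölder, both with constant $\ell$.*

Put $\kappa=\ell/\mu$, and let $\Delta\ge\varphi(x_{\rm init})-\inf\varphi$. An oracle call returns the exact values and gradients of $f$ and $g$ at one point.

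Dividing $f,g,\epsilon,\Delta$ by $\ell$, **we assume $\ell=1$ and $\epsilon\le1$ outside the theorem statements**. Define

$$R=\kappa^{-\frac1{1+\nu_g}},\quad L=\frac{\kappa^2}R,\quad r=\min\left\{\epsilon^{\frac1{1+\nu_f}},\Big(\frac{\epsilon}{\kappa^{3+\nu_g}}\Big)^{\frac1{1+\nu_g}}\right\},\quad K=\left\lceil\sqrt{\frac{Lr}\epsilon}\right\rceil.\tag{5}$$

With $\bar r=\kappa r/R$ and $\bar\epsilon=\epsilon/\kappa$, substitution gives

$$\bar r^{1+\nu_g}\le\bar\epsilon\le1,\qquad 1\le\frac{Lr}\epsilon=\frac{\bar r}{\bar\epsilon}\le K^2\le\frac{4\bar r}{\bar\epsilon},\qquad\mathcal N\asymp\frac{\Delta}{\epsilon r}\,K\sqrt\kappa.\tag{6}$$

The three factors in the last expression will be the number of epochs, the length of an epoch, and the cost of an inner loop.

The first lemma is a matrix form of Glaeser's inequality [16]. Its conclusion is the type of Hessian stability used in [17].

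**Lemma 1.** *The matrix $H=\nabla^2_{yy}g$ satisfies $H(z')\preceq e^{\|z'-z\|/R}H(z)$ for all $z,z'\in\mathbb R^{d_x+d_y}$.*

**Definition 1** (Local coordinates). *Given a center $x_0$, let $S=(\kappa H(x_0,y^*(x_0)))^{-1/2}$ and set*

$$x=x_0+\frac R\kappa\bar x,\quad y=y^*(x_0)+RS\bar y,\quad v=\kappa S\bar v,\qquad\bar f=\frac fR,\quad\bar g=\frac g{\mu R^2},\quad\bar\varphi=\frac\varphi R.$$

*A state is a pair $s=(y,v)$, with norm $|s|=\|\bar y\|+\|\bar v\|$. The exact state is $s^*=(y^*,v^*)$.*

Formula (2) holds for the barred quantities, and $\nabla\bar\varphi=\nabla\varphi/\kappa$. These coordinates are used only in the analysis. Lemmas 2–5 are written in them, with bars dropped from variables and functions.

**Lemma 2.** *For $\|x\|\le1/20$, we have $\|(x,y^*(x))\|\le1/5$, $\|Ds^*(x)\|+\|\nabla^2\varphi(x)\|\le C$, and*

$$\|Ds^*(x)-Ds^*(0)\|\le C\|x\|^{\nu_g},\qquad\|\nabla^2\varphi(x)-\nabla^2\varphi(0)\|\le C\|x\|^{\nu_g}+\frac1L\Big(\frac{R\|x\|}\kappa\Big)^{\nu_f}.$$

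The two Hölder moduli thus add. The product $\nu_f\nu_g$ in (3) comes from a Hölder constant that grows with the penalty parameter in [1].

## 3 Restarted Acceleration with Extrapolated Tracking

The inner solver is Nesterov's accelerated gradient descent (AGD), with step size $1$ and momentum $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For a $1$-smooth, $\mu$-strongly convex $h$, it satisfies [19, Section 2.2]

$$h(z_T)-\min h\le2(1-\kappa^{-1/2})^T\,(h(z_0)-\min h).\tag{7}$$

Set $T=\lceil2\sqrt\kappa\log(2/\theta)\rceil$, so that the factor in (7) is at most $\theta^2$.

**Corrector.** Let $\lambda=2KL/(\theta^2\epsilon)$ and define

$$\begin{aligned}\psi_{x,y}(v)&=\lambda^2g(x,y+v/\lambda)-\langle\lambda\nabla_yg(x,y)+\nabla_yf(x,y),v\rangle,\\G(x,(y,v))&=\nabla_xf(x,y)-\lambda\,[\nabla_xg(x,y+v/\lambda)-\nabla_xg(x,y)].\end{aligned}$$

The function $\psi_{x,y}$ is $1$-smooth and $\mu$-strongly convex. The map $\operatorname{Corr}(x,(y,v))=(y^+,v^+)$ takes $T$ AGD steps on $g(x,\cdot)$ from $y$, followed by $T$ AGD steps on $\psi_{x,y^+}$ from $v$. It costs $\mathcal O(\sqrt\kappa)$ gradients.

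**Algorithm 1** (in the original coordinates)

1. Set $x_0=x_{\rm init}$. Run AGD from zero on $g(x_0,\cdot)$ to get $y$, and then from zero on $\psi_{x_0,y}$ to get $v$. Stop each run when its gradient norm is at most $1/(\kappa\lambda)$. Set $s_0=(y,v)$.
2. Begin an epoch with $d_0=0$ and $s_{-2}=s_{-1}=s_0$.
3. For $k=1,\dots,K$:
   - $w_k=\frac1k\sum_{j=0}^{k-1}(x_j+d_j)$.
   - $\hat s_k=\frac1k\,[3(k-1)s_{k-1}-3(k-2)s_{k-2}+(k-3)s_{k-3}]$.
   - $s_k=\operatorname{Corr}(w_k,\hat s_k)$ and $G_k=G(w_k,s_k)$.
   - $d_k=-\theta kG_k/L$ and $x_k=x_{k-1}+d_k$.
   - If $k\|G_k\|>K\epsilon/2$, go to Step 5.
4. **Output** $w_K$ and stop.
5. Restart. Set $x^+=x_k+d_k/2$ if $k\ge2$, and $x^+=x_0+\frac{K\epsilon}{2\|G_1\|}d_1$ if $k=1$. Apply $\operatorname{Corr}(x^+,\cdot)$ successively $K$ times, starting from $s_0$, to get $s^+$. Replace $(x_0,s_0)$ by $(x^+,s^+)$ and go to Step 2.

**Predictor.** The warm start $\hat s_k$ extrapolates the sequence $ks_k$ quadratically, in the manner of predictor–corrector continuation [18]. Its coefficients sum to one, so it commutes with the change of coordinates. It is accurate enough that each inner loop only needs to reduce its error by a constant factor.

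**Restart Condition.** Put

$$\sigma=\frac{\theta K\bar\epsilon}2,\qquad\tau=\frac\kappa{R\lambda}=\frac{\theta\sigma}{K^2}.$$

By (6), $K\sigma\le2\theta\bar r\le2\theta$. In local coordinates we divide $G$ by $\kappa$. The update is then $d_k=-\theta kG_k$, and a restart occurs exactly when $\|d_k\|>\sigma$.

**Lemma 3.** *If $\|x\|\le1/20$ and $e:=|s-s^*(x)|\le1/4$, then*

$$|\operatorname{Corr}(x,s)-s^*(x)|\le C(\theta e+\tau),\qquad\|G(x,s)-\nabla\varphi(x)\|\le C(e+\tau).$$

**Condition 1.** *At the start of an epoch, $|s_0-s^*(0)|\le\sigma$ in the local coordinates centered at $x_0$.*

We will show that the algorithm maintains this condition.

## 4 Complexity Analysis

### 4.1 Tools for Analysis

Fix an epoch satisfying Condition 1, and let $n\le K$ be its last iteration. For $1\le k\le n$ define

$$a_k=d_k-d_{k-1},\qquad E_k=\theta k\,(G_k-\nabla\varphi(w_k)).$$

The inner errors are controlled by the changes of velocity $a_k$.

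**Lemma 4.** *We have $\max_k\|E_k\|\le C\theta\sigma$ and*

$$\sum_{k=1}^n\|E_k\|^2\le C\theta^2\Big(\sigma^2+\sum_{k=1}^n\|a_k\|^2\Big).$$

The outer iteration dissipates a multiple of $\sum\|a_k\|^2$, which pays for these errors. As in [3], we prove this by comparison with a quadratic model.

**Lemma 5.** *If the epoch does not restart, then $\|\nabla\varphi(w_K)\|\le\bar\epsilon$. If it restarts, then $\varphi(x^+)-\varphi(0)\le-\sigma^2/(8\theta)$, and the next epoch satisfies Condition 1.*

### 4.2 Main Results

**Theorem 1** (Upper bound). *Suppose Assumption 1 holds and $0<\epsilon\le\min\{\ell,\Delta\}$. Algorithm 1, applied to the normalized problem, outputs $x$ with $\|\nabla\varphi(x)\|\le\epsilon$ after*

$$\mathcal O\big(\mathcal N+\sqrt\kappa\log(1+\|y^*(x_{\rm init})\|)\big)$$

*gradient evaluations. The hidden constant is absolute.*

**Theorem 2** (Lower bound). *There is an absolute constant $c>0$ with the following property. Let $\nu_f,\nu_g\in[0,1]$, $\kappa\ge360$, and $0<\epsilon\le c\min\{\Delta,\ell^3/\Delta^2\}$. For every deterministic algorithm making at most $c\mathcal N$ oracle calls, there is a finite-dimensional problem satisfying Assumption 1, with*

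$$x_{\rm init}=0,\qquad y^*(0)=0,\qquad\varphi(0)-\inf\varphi\le\Delta,$$

*on which its output has $\|\nabla\varphi\|>\epsilon$. This remains true if each call also returns the products of $\nabla^2f$ and $\nabla^2g$ with a chosen vector.*

**Remark 1.** The initialization term in Theorem 1 vanishes on these instances, so the two bounds match up to absolute constants. The accuracy threshold in Theorem 2 does not depend on $\kappa$. If $\nu_f<\nu_g$, the first term of (4) dominates as $\epsilon\to0$, and its dependence on $\kappa$ is subquadratic.

## 5 The Hard Instance

We first construct a hard single-level function and then realize it as a hyper-objective. A scalar lower variable can carry a function whose amplitude is small relative to its length scale. We therefore use a tree, whose levels have suitable amplitudes and scales, and give each level its own scalar variables. The quantities in (5) keep their meaning, and other symbols are introduced afresh.

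### 5.1 A Single-Level Function on a Tree

For $z\in\mathbb R^{3m}$ let

$$\operatorname{hd}(z)=\frac1{\sqrt m}\sum_{j\le m}z_j,\qquad\operatorname{tl}(z)=\frac1{\sqrt m}\sum_{j>2m}z_j,\qquad\mathcal E(z)=\sum_{j<3m}(z_{j+1}-z_j)^2.$$

Cauchy–Schwarz gives $|z_i-z_j|^2\le3m\mathcal E(z)$. Averaging yields

$$|\operatorname{hd}(z)-\operatorname{tl}(z)|^2\le3m^2\mathcal E(z),\qquad\|z\|^2\le6\operatorname{hd}(z)^2+18m^2\mathcal E(z).\tag{8}$$

Let $N$ be the largest power of two not exceeding $\theta^2\Delta/(\epsilon r)$. Take a complete binary tree with $N$ leaves. Number its nodes in post-order: left subtree, right subtree, then the node itself. For heights $0\le k\le\log_2N$, put

$$b_k=2^{8k/9},\qquad c_k=2^{-2-k/9},\qquad\Lambda_k=\frac{\theta c_k^2\kappa}{\epsilon K}.$$

The vector $x$ is the concatenation of blocks $x_{[i]}$, one for each node. Each node has an input $u_i$ and an output $o_i$:

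- For a leaf, $x_{[i]}\in\mathbb R^{3K}$, $u_i=\operatorname{hd}(x_{[i]})$ and $o_i=\operatorname{tl}(x_{[i]})$.
- At height $k\ge1$, $x_{[i]}\in\mathbb R$ and $u_i=o_i=x_{[i]}/b_k$.

Fix smooth, nonnegative, nondecreasing functions $\zeta,\beta,\gamma$ with compactly supported derivatives such that:

- $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$;
- $\beta'\ge6$ on $[-3,3]$;
- $\gamma=0$ on $(-\infty,\frac12]$ and $\gamma'\ge6$ on $[1,2]$.

Let $A_0=\sup\beta$ and $A_k=2A_{k-1}+b_k(\sup\beta+\sup\gamma)$. For a leaf set $P_i=U_i=\beta(u_i)$. For a node of height $k\ge1$, with left child $i^-$ and right child $i^+$, set

$$\begin{aligned}U_i&=b_k\zeta(o_{i^+})\beta(u_i)+b_k\gamma(o_{i^-})+A_{k-1}\zeta(o_{i^-}),\\P_i&=U_i+(1-\zeta(o_{i^-}))P_{i^-}+\zeta(o_{i^-})P_{i^+}.\end{aligned}\tag{9}$$

Expanding the recursion gives $P:=P_{\rm root}=\sum_i\pi_iU_i$. Here $\pi_i$ is the product of the weights $\zeta$ or $1-\zeta$ along the path from the root to $i$. Let $P^{(k)}$ be the part of this sum at height $k$.

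**Lemma 6.**

1. *$0\le P\le CN$, and $P$ is nondecreasing in each $u_i$ and $o_i$, regarded as independent variables.*
2. *$\|D^qP^{(k)}\|\le C2^kb_k^{-q}$ for $0\le q\le4$. Hence $\|\nabla P\|\le CN^{1/9}$ and $\|D^2P\|+\|D^3P\|\le C$.*
3. *Near a point where $o_j=0$ for all $j\ge i$, no $P^{(k)}$ depends on $o_j$ for $j\ge i$ or on $u_j$ for $j>i$.*

Define

$$Q_0(x)=\sum_{i\text{ leaf}}\big[u_i^2+16K^2\mathcal E(x_{[i]})\big],\qquad Q_k(x)=\sum_{i\text{ at height }k}x_{[i]}^2\quad(k\ge1),$$

$$\Phi(x)=-P(x)+\sum_k\Lambda_k\sqrt{\Lambda_k^2b_k^2+Q_k(x)}.$$

For the rest of this section, assume the hypotheses of Theorem 2, with $c$ chosen small after $\theta$.

**Lemma 7.** *If the last coordinate of $x$ is zero, then $\|\nabla\Phi(x)\|>1$.*

### 5.2 Realization as a Bilevel Problem

Fix a smooth, compactly supported $\chi$ with $\chi(t)=t$ on $[-1,1]$.

**Lemma 8.** *Let $\omega(y)=(\omega_0^2+\|By\|^2)^{1/2}$ with $\omega_0>0$ and $\|B\|\le C$. Suppose $h$ is smooth and $\|D^qh\|\le\alpha\omega^{1-q}$ for $0\le q\le4$, where $\alpha\le1/2$. Put*

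$$W_h(y,t)=\tfrac12h(y)^2-h(y)\,\omega(y)\,\chi(t/\omega(y)).$$

*Then $\frac12t^2+W_h=\frac12(t-h(y))^2$ near the graph $t=h(y)$. Moreover, $\|D^2W_h\|\le C\alpha$ and $\|D^3W_h\|\le C\alpha/\omega_0$, and $D^3W_h$ is $\nu_g$-Hölder with constant $C\alpha\omega_0^{-1-\nu_g}$.*

Let $M=\lfloor\sqrt{\kappa/360}\rfloor$ and $\rho=r/\theta$. Attach a block $y_j\in\mathbb R^{3M}$ to each scalar coordinate $x_j$, and set

$$g_0(x,y)=\frac1{20}\sum_j\Big[\mathcal E(y_j)+\frac{\operatorname{hd}(y_j)^2}{M^2}-2x_j\operatorname{hd}(y_j)\Big],\qquad X_j=\frac{\operatorname{hd}(y_j)}{M^2},\quad X'_j=\frac{\operatorname{tl}(y_j)}{M^2}.$$

At the minimizer of $g_0(x,\cdot)$, every block is constant and $X=X'=x$.

Define $\hat Q_k(y)$ as $Q_k(X)$, except that each difference $X_{j+1}-X_j$ inside $\mathcal E$ is replaced by $X_{j+1}-X'_j$. We use two types of functions:

$$h_k^{\rm I}(y)=\frac{\epsilon\Lambda_k}{c_k}\sqrt{\rho^2\Lambda_k^2b_k^2+\hat Q_k(y)},\qquad h_k^{\rm II}(y)=-\frac{\epsilon\rho}{c_k}P^{(k)}(X/\rho).$$

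Their scales in Lemma 8 are $\omega=h_k^{\rm I}/(\theta c_k)$ and $\omega\equiv\kappa\rho b_k$, respectively. Both have weight $c_h=c_k$.

- If $r=\epsilon^{1/(1+\nu_f)}$, let $\mathcal H$ contain the type I functions, and set $f_0(x)=-\epsilon\rho P(x/\rho)$.
- Otherwise, let $\mathcal H$ contain both types, and set $f_0=0$.

The lower variable is $(y,t)$ with $t=(t_h)_{h\in\mathcal H}$. The instance is

$$f=f_0(x)+\sum_{h\in\mathcal H}c_ht_h,\qquad g=g_0(x,y)+2\mu\sum_{h\in\mathcal H}\big[\tfrac12t_h^2+W_h(y,t_h)\big].\tag{10}$$

**Lemma 9.** *The pair (10) satisfies Assumption 1 with $\ell=1$. Its hyper-objective is $\varphi(x)=\epsilon\rho\,\Phi(x/\rho)$, and $\varphi(0)-\inf\varphi\le\Delta$.*

Order the coordinates as $t,x_1,y_{1,1},\dots,y_{1,3M},x_2,y_{2,1},\dots$. Call $y_{j,m}$ *critical* if $M<m\le2M$ and $x_j$ lies in the middle third of a leaf block. There are $J=NKM$ critical coordinates.

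**Lemma 10.** *If a point vanishes at a critical coordinate and at all later coordinates, then $\nabla f$ and $\nabla g$ at that point vanish at all later coordinates.*

## 6 Conclusion

The deterministic complexity of nonconvex–strongly-convex bilevel optimization under Assumption 1 is given by (4), for every pair of Hölder exponents. The upper bound uses exact gradients and knowledge of $\ell,\mu,\nu_f,\nu_g$. We have neither optimized its constants nor tested the method numerically. The lower bound concerns deterministic algorithms in high dimension. Adapting to unknown exponents at the same cost, and extending the lower bound to randomized algorithms, are not addressed here.

# Appendix

## A Proof of Lemmas in Section 2

### A.1 Proof of Lemma 1

For a unit vector $u$, Hölder continuity and $R^{1+\nu_g}=\mu$ give

$$\mu I\preceq H(z\pm Ru)\preceq H(z)\pm R\,DH(z)[u]+\mu I.$$

Thus $\pm DH(z)[u]\preceq H(z)/R$. For each $v\ne0$, the function $z\mapsto\log\langle H(z)v,v\rangle$ is therefore $1/R$-Lipschitz. ∎

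### A.2 Proof of Lemma 2

Since $\|S\|\le1$, the map $(\bar x,\bar y)\mapsto(x,y)$ is $R$-Lipschitz. The chain rule gives

$$\nabla^2_{\bar y\bar y}\bar g=\kappa SHS,\qquad\nabla^2_{\bar x\bar y}\bar g=\nabla^2_{xy}g\,S,\qquad\nabla^2_{\bar x\bar x}\bar g=\nabla^2_{xx}g/\kappa,$$

$$\nabla_{\bar y}\bar f=S\nabla_yf,\qquad\nabla^2_{\bar x\bar x}\bar f=\nabla^2_{xx}f/L.$$

The Hölder constant of $\nabla^3\bar g$ is at most $R^{3+\nu_g}/(\mu R^2)=1$. The Lipschitz bounds on the derivatives of $f$ persist because $R\le1$. Now drop the bars.

By Lemma 1, on the unit ball we have

$$\tfrac13I\preceq\nabla^2_{yy}g\preceq3I,\qquad\|\nabla^2_{xy}g\|\le1,\qquad\|\nabla_yf\|\le1.\tag{11}$$

The same lemma gives $\|\nabla^2g\|\le C$ on the ball of radius $2$. Hence, for $\|z\|\le1$ and unit $u$,

$$\|\nabla^3g(z)[u]\|\le\|\nabla^2g(z+u)-\nabla^2g(z)\|+1\le C.$$

Call a map on a ball of radius at most one *regular* if its value, its derivative, and the $\nu_g$-Hölder constant of its derivative are bounded by $C$. By the product and chain rules, regularity is preserved by products, by compositions, and by inversion of matrices with spectrum in $[1/3,3]$. We have shown that $\nabla^2g$ and $\nabla_yf$ are regular on the unit ball. So is

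$$V(x,y):=[\nabla^2_{yy}g(x,y)]^{-1}\nabla_yf(x,y),\qquad\|V\|\le3.$$

As long as $(x,y^*(x))$ lies in the unit ball, $Dy^*=-[\nabla^2_{yy}g]^{-1}\nabla^2_{yx}g$ has norm at most $3$. Since $y^*(0)=0$, continuation along rays gives $\|y^*(x)\|\le3\|x\|$ for $\|x\|\le1/20$. The same formula then shows that $Dy^*$ is $C$-Lipschitz there. Consequently $y^*$, $v^*=V(x,y^*)$ and $\nabla^2_{xy}g\,v^*$ are regular functions of $x$.

The remaining term of (2) has derivative $\nabla^2_{xx}f+\nabla^2_{xy}f\,Dy^*$. Both summands are bounded by $C$, and the second is $C$-Lipschitz.

For the first summand, return briefly to the original coordinates. The identity

$$\nabla_xf(x,y)-\nabla_xf(x,y')=\int_0^1\nabla^2_{xy}f(x,y'+t(y-y'))(y-y')\,dt$$

shows that its left side is $\|y-y'\|$-Lipschitz in $x$. Thus $\nabla^2_{xx}f$ is $1$-Lipschitz in $y$, as well as $\nu_f$-Hölder in $x$. In local coordinates, its change from the origin to $(x,y^*(x))$ is therefore at most

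$$L^{-1}\big[(R\|x\|/\kappa)^{\nu_f}+3\|x\|\big].$$

Since $L\ge1$, the lemma follows. ∎

## B Proof of Lemma 3

In local coordinates, after division by $\kappa$, the two objects of Section 3 become

$$\begin{aligned}\psi_{x,y}(v)&=\tau^{-2}g(x,y+\tau v)-\langle\tau^{-1}\nabla_yg(x,y)+\nabla_yf(x,y),v\rangle,\\G(x,s)&=\nabla_xf(x,y)-\tau^{-1}[\nabla_xg(x,y+\tau v)-\nabla_xg(x,y)].\end{aligned}$$

The hypotheses give $\|(x,y)\|\le1/2$ and $\|v\|\le4$. Since $\|\nabla^3g\|\le C$, the vector $G$ is within $C\tau$ of $\nabla_xf-\nabla^2_{xy}g\,v$. This last expression is $C$-Lipschitz in $s$ and equals $\nabla\varphi(x)$ at $s^*(x)$. This proves the second claim.

For the first claim, note that the gap reduction by $\theta^2$ in (7) does not depend on the coordinates. Suppose a convex $h$ has Hessian between $I/3$ and $3I$ on a ball of radius $\delta$ around its minimizer $z^*$, and AGD starts at a point $z$ of that ball. Its output $z^+$ satisfies

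$$\tfrac16\min\{\|z^+-z^*\|,\delta\}^2\le h(z^+)-h(z^*)\le\tfrac32\theta^2\|z-z^*\|^2.$$

For $\theta<1/3$, it follows that

$$\|z^+-z^*\|\le3\theta\|z-z^*\|.\tag{12}$$

Applying (12) with $\delta=1/4$ gives $\|y^+-y^*(x)\|\le3\theta e$.

By (11), the Hessian of $\psi_{x,y^+}$ lies between $I/3$ and $3I$ for $\|v\|\le6$. Taylor's formula shows that its gradient at $V(x,y^+)$ has norm at most $C\tau$. By convexity, its minimizer $\hat v$ is within $C\tau$ of $V(x,y^+)$. Since $V$ is $C$-Lipschitz,

$$\|\hat v-v^*(x)\|\le C(\|y^+-y^*(x)\|+\tau).\tag{13}$$

In particular $\|v-\hat v\|\le1$. Applying (12) with $\delta=1$ and using (13) gives $\|v^+-v^*(x)\|\le C(\theta e+\tau)$. ∎

## C Proof of the Upper Bound in Section 4

We use local coordinates centered at the start of the epoch. Let $u_k=x_k+d_k$. Extend $x_k,d_k,a_k,u_k,w_k,E_k$ by zero for $k\le0$, and write $\partial z_k=z_k-z_{k-1}$.

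For $k<n$ we have $\|d_k\|\le\sigma$, $\|a_k\|\le2\sigma$ and $\|u_k\|\le K\sigma$. Hence $\|w_k\|\le K\sigma$ for $k\le n$. The definitions also give

$$\partial(kw_k)=u_{k-1},\qquad\partial u_k=d_k+a_k,\qquad\partial^3(kw_k)=2a_{k-1}-a_{k-2}.\tag{14}$$

Let $\mathcal B$ be the ball about zero of radius $10K\sigma\le\bar r/20$. Lemma 2, (6) and $r^{\nu_f}\le\epsilon/r$ imply

$$\|Ds^*(x)-Ds^*(0)\|+\|\nabla^2\varphi(x)-\nabla^2\varphi(0)\|\le C\bar\epsilon/\bar r\le C/K^2\qquad(x\in\mathcal B).\tag{15}$$

Finally, let $\varrho$ be any $\eta$-Lipschitz map on $\mathcal B$ with $\varrho(0)=0$. Since $(k-1)(w_k-w_{k-1})=u_{k-1}-w_k$, we have

$$\|\partial(k\varrho(w_k))\|\le\eta\|w_k\|+\eta\|u_{k-1}-w_k\|\le3\eta K\sigma.\tag{16}$$

### C.1 Proof of Lemma 4

Write $s^*(x)=s^*(0)+Ds^*(0)x+\varrho(x)$. By (15), $\varrho$ is $C/K^2$-Lipschitz on $\mathcal B$. Equations (14) and (16) yield

$$|\partial^3(ks^*(w_k))|\le C(\|a_{k-1}\|+\|a_{k-2}\|+\sigma/K).$$

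Put $\xi_k=|k|\,|s_k-s^*(w_k)|$. Condition 1 gives $\xi_{-2},\xi_{-1},\xi_0\le2\sigma$. By the definition of the predictor,

$$k|\hat s_k-s^*(w_k)|\le3\xi_{k-1}+3\xi_{k-2}+\xi_{k-3}+|\partial^3(ks^*(w_k))|.$$

If the three preceding $\xi$'s are at most $2\sigma$, the right side is at most $C\sigma\le1/4$. Lemma 3 then applies. Using $k\tau\le\theta\sigma/K$, it gives

$$\xi_k\le C\theta\big(\xi_{k-1}+\xi_{k-2}+\xi_{k-3}+\|a_{k-1}\|+\|a_{k-2}\|+\sigma/K\big).\tag{17}$$

For small $\theta$, this is at most $2\sigma$. By induction, both (17) and $\xi_k\le2\sigma$ hold for $1\le k\le n$.

Square (17), sum over $k$, and absorb the resulting multiple of $\sum_{k=1}^n\xi_k^2$ into the left side. We obtain

$$\sum_{k=1}^n\xi_k^2\le C\theta^2\Big(\sigma^2+\sum_{k=1}^n\|a_k\|^2\Big).$$

Lemma 3 also gives $\|E_k\|\le C\theta(\xi_k+\theta\sigma/K)$. Both claims follow. ∎

### C.2 Proof of Lemma 5

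*No restart.* Here $n=K$ and $\|d_K\|\le\sigma$, so

$$\|\nabla\varphi(w_K)\|\le\frac{\|d_K\|+\|E_K\|}{\theta K}\le\frac{2\sigma}{\theta K}=\bar\epsilon.$$

For the other cases, let $F=\theta(\varphi-\varphi(0))$. Let $Q(x)=\langle b,x\rangle+\frac12\langle Ax,x\rangle$ be its second-order Taylor polynomial at zero. On $\mathcal B$ we have $\|\nabla^2F\|\le C\theta$, and $\nabla F-\nabla Q$ is $C\theta/K^2$-Lipschitz. Since $w_1=0$, we also have $b=-d_1-E_1$.

*Restart at $n=1$.* Now $x^+=\sigma d_1/\|d_1\|$ and $\|d_1\|>\sigma$. Therefore

$$F(x^+)\le-\sigma^2+C\theta\sigma^2\le-\sigma^2/8.$$

*Restart at $n\ge2$.* In this case $\|b\|\le2\sigma$. Apply $\partial$ to $d_k=-k\nabla F(w_k)-E_k$. By (14) and (16),

$$a_k=-\nabla Q(u_{k-1})-e_k-\partial E_k,\qquad\|e_k\|\le C\theta\sigma/K.\tag{18}$$

In particular $\|a_n\|\le3K\sigma$ and $\|d_n\|\le4K\sigma$, so $x^+\in\mathcal B$.

Set $m_k=x_k+d_k/2$, so that $m_0=0$ and $m_n=x^+$. Then

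$$m_k-m_{k-1}=d_k+\tfrac12a_k=\tfrac12(d_k+d_{k-1})+a_k,\qquad\tfrac12(m_k+m_{k-1})=u_{k-1}+\tfrac34a_k.$$

Let $\Gamma=I-\frac34A\succeq\frac12I$. The midpoint formula is exact for a quadratic, so (18) gives

$$Q(m_k)-Q(m_{k-1})=-\langle\Gamma a_k+e_k+\partial E_k,\ m_k-m_{k-1}\rangle.$$

Summing over $k$,

$$Q(x^+)=-\tfrac12\|d_n\|_\Gamma^2-\sum_{k=1}^n\|a_k\|_\Gamma^2-\sum_{k=1}^n\langle e_k+\partial E_k,\ d_k+\tfrac12a_k\rangle.\tag{19}$$

Put $Z^2=\|d_n\|^2+\sum_{k=1}^n\|a_k\|^2\ge\sigma^2$. Every $\|d_k\|$ and $\|a_k\|$ is at most $Z$. The terms containing $e_k$ thus contribute at most $C\theta Z^2$ in absolute value. Summation by parts gives

$$\sum_{k=1}^n\langle\partial E_k,d_k+\tfrac12a_k\rangle=\langle E_n,d_n\rangle+\sum_{k=1}^n\langle\tfrac12E_k-\tfrac32E_{k-1},a_k\rangle.$$

By Lemma 4 and Cauchy–Schwarz, this is also at most $C\theta Z^2$ in absolute value. Finally, $|F-Q|\le C\theta\sigma^2$ on $\mathcal B$. Hence

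$$F(x^+)\le-\tfrac14Z^2+C\theta Z^2\le-\sigma^2/8.$$

*The next epoch.* In both restart cases, $|s_0-s^*(x^+)|\le CK\sigma\le1/4$. By Lemma 3, the error stays below $1/4$ under each correction. After $K$ corrections it is at most

$$(C\theta)^K\,CK\sigma+C\tau\le C\theta\sigma.$$

Since $\|(x^+,y^*(x^+))\|\le1/5$, Lemma 1 shows that recentering at $x^+$ at most doubles the norm of a difference of states. Condition 1 follows. ∎

### C.3 Proof of Theorem 1

In Step 1, strong convexity puts each output within $1/\lambda$ of the corresponding minimizer. Since $\|S^{-1}\|\le\sqrt\kappa$, both distances are at most $\tau$ in local coordinates. By (13), $|s_0-s^*(0)|\le C\tau\le\sigma$. Lemma 5 therefore applies to every epoch, and any output is $\epsilon$-stationary.

In the original coordinates, each restart decreases $\varphi$ by at least

$$\frac{R\sigma^2}{8\theta}=\frac{\theta RK^2\bar\epsilon^2}{32}\ge\frac{\theta R\bar r\bar\epsilon}{32}=\frac{\theta\epsilon r}{32}.$$

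There are at most $1+32\Delta/(\theta\epsilon r)$ epochs, each costing $\mathcal O(K\sqrt\kappa)$ gradients. Since $\Delta\ge\epsilon\ge\epsilon r$, their total cost is $\mathcal O(\mathcal N)$ by (6).

The initial gaps of the two runs in Step 1 are at most $\|y^*(x_{\rm init})\|^2/2$ and $\kappa/2$. Also, $\lambda$ is bounded by a polynomial in $\kappa/\epsilon$. By (7), Step 1 costs

$$\mathcal O\big(\sqrt\kappa\log(2\kappa/\epsilon)+\sqrt\kappa\log(1+\|y^*(x_{\rm init})\|)\big).$$

The first term is absorbed because $\mathcal N\ge\kappa^{11/4}\epsilon^{-3/4}$. ∎

## D Proof of Lemmas in Section 5 and of the Lower Bound

The normalized hypothesis is $\epsilon\le c\min\{\Delta,\Delta^{-2}\}$. It implies $\epsilon\le c$ and, for small $c$, $N\ge2$.

By (6), $K\le2(\kappa/\epsilon)^{\nu_g/(2+2\nu_g)}$. Since $L/\kappa^3=\kappa^{-\nu_g/(1+\nu_g)}$, we get $KL/\kappa^3\le2\epsilon^{-1/4}$. Consequently

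$$N\Big(\frac{K\epsilon}\kappa\Big)^3\le\frac\Delta{\epsilon r}\cdot\frac{4Lr}\epsilon\cdot\frac{K\epsilon^3}{\kappa^3}\le8\Delta\epsilon^{3/4}\le8\sqrt c.$$

Choose $c$ with $8\sqrt c\le\theta^6$. Then

$$\frac{N^{1/3}K\epsilon}\kappa\le\theta^2,\qquad\Lambda_k\ge\frac{N^{1/9}}{16\theta}.\tag{20}$$

### D.1 Proof of Lemma 6

*Part 1.* Induction in (9) gives $0\le P_i\le A_k$ at height $k$. Since $\sum_kb_k2^{-k}<\infty$, we have $A_k\le C2^k$. Monotonicity is immediate except in the output of a left child. There,

$$\frac{\partial P_i}{\partial o_{i^-}}=b_k\gamma'(o_{i^-})+\zeta'(o_{i^-})(A_{k-1}+P_{i^+}-P_{i^-})\ge b_k\gamma'(o_{i^-}).\tag{21}$$

*Part 2.* At height $k$, the linear forms $u_i$ and $o_i$ have norm $1/b_k$. Thus $\|D^qU_i\|\le B\eta^q$ for $0\le q\le4$, with $B=C2^k$ and $\eta=C/b_k$.

The function $P^{(k)}$ is obtained from these terms by successive convex combinations at heights $j>k$. The two weights at height $j$ satisfy

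$$\|D^q\zeta(o_{i^-})\|+\|D^q(1-\zeta(o_{i^-}))\|\le(C/b_{j-1})^q\qquad(0\le q\le4).$$

For $q=0$ the left side is exactly one. By Leibniz's rule and the binomial theorem, each combination keeps $B$ and replaces $\eta$ by $\eta+C/b_{j-1}$. These increments sum to at most $C/b_k$, which proves the bound on $P^{(k)}$. Summing over $k$ gives the bounds on $P$.

*Part 3.* Outputs enter only through $\zeta$ and $\gamma$, which vanish near zero. The input $u_j$ enters only through the $\beta(u_j)$ term of $\pi_jU_j$. For $j>1$, this term contains the factor $\zeta(o_{j-1})$. Indeed, if $j$ is internal, then $j-1$ is its right child. If $j$ is a leaf, then $j-1$ is the left child of the lowest ancestor having $j$ in its right subtree. ∎

### D.2 Proof of Lemma 7

Suppose $\|\nabla\Phi(x)\|\le1$. We show that $o_{\rm root}>2$.

The square-root terms of $\Phi$ involve disjoint sets of coordinates. The $k$-th has gradient

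$$\frac{\vartheta_k}{2b_k}\nabla Q_k,\qquad\vartheta_k=\Big(1+\frac{Q_k}{\Lambda_k^2b_k^2}\Big)^{-1/2}.$$

By (8), the squared norm of the coordinates at height $k$ is at most $6Q_k$. Euler's identity then gives $\|\nabla Q_k\|\ge2\sqrt{Q_k/6}$.

If $Q_k\ge\Lambda_k^2b_k^2$, the displayed gradient has norm at least $\Lambda_k/\sqrt{12}$. By (20) and Lemma 6, this exceeds $1+\|\nabla P\|$, which is impossible. Hence $\vartheta_k\in[1/\sqrt2,1]$ for every $k$.

For a node $i$ at height $k$, put

$$\delta_i=b_k^{-1}\,\partial P/\partial u_i\ge0,\qquad\delta_i'=b_k^{-1}\,\partial P/\partial o_i\ge0.$$

Differentiate $\Phi$ along the coordinate of an internal node, or along $\mathbf1/\sqrt K$ in a leaf block. These directions have norm at most $2$, so

$$|\vartheta_ku_i-\delta_i-\delta_i'|\le2.\tag{22}$$

In particular $u_i\ge-3$.

We also have $u_i\le o_i+1$. This needs proof only for a leaf with $u_i>o_i$. Differentiate along $z=x_{[i]}-u_i\mathbf1/\sqrt K$, which has $\operatorname{hd}(z)=0$ and $\operatorname{tl}(z)=o_i-u_i$. By (8),

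$$16\vartheta_0K^2\mathcal E(z)+\delta_i'(u_i-o_i)\le\|z\|\le\sqrt{18K^2\mathcal E(z)}.$$

Thus $K\sqrt{\mathcal E(z)}\le3/8$, and (8) gives $u_i-o_i<1$.

Combining these facts with (22),

$$o_i\le2\quad\Longrightarrow\quad|u_i|\le3\ \text{ and }\ \delta_i+\delta_i'\le5.\tag{23}$$

We now prove by induction on the height that $\pi_i=1$ implies $o_i>2$. For a leaf, $\delta_i=\beta'(u_i)$, so $o_i\le2$ contradicts (23).

Let $i$ be internal with $\pi_i=1$. If $o_{i^-}<1$, then $\pi_{i^-}=1$, contrary to the induction hypothesis. If $1\le o_{i^-}\le2$, then (21) gives $\delta'_{i^-}\ge6$, contrary to (23). Therefore $o_{i^-}>2$.

It follows that $\pi_{i^+}=1$, and so $o_{i^+}>2$ by induction. Then $\delta_i=\beta'(u_i)$, and (23) forces $o_i>2$. Since $\pi_{\rm root}=1$, the proof is complete. ∎

### D.3 Proof of Lemma 8

Since $|h|\le\omega/2$, we have $\omega\chi(t/\omega)=t$ near the graph. This gives the identity.

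The first two derivatives of $\omega^2$ are bounded by $C\omega$ and $C$, and the higher ones vanish. The chain rule gives $\|D^q(\omega^{\pm1})\|\le C\omega^{\pm1-q}$ for $q\le4$. On the support of $\chi(t/\omega)$ we have $|t|\le C\omega$, and hence $\|D^q\chi(t/\omega)\|\le C\omega^{-q}$. Leibniz's rule now yields

$$\|D^qW_h\|\le C\alpha\omega^{2-q}\le C\alpha\omega_0^{2-q}\qquad(q=2,3,4).$$

At two points a distance $d$ apart, the values of $D^3W_h$ therefore differ by at most

$$C\alpha\omega_0^{-1}\min\{1,d/\omega_0\}\le C\alpha\omega_0^{-1-\nu_g}d^{\nu_g}.$$

This is the Hölder bound. ∎

### D.4 Proof of Lemma 9

The linear maps $X$ and $X'$ have norm $M^{-2}\le C/\kappa$. Thus $\hat Q_k=\|B_ky\|^2$ with $\|B_k\|\le CK/\kappa$. We claim that Lemma 8 applies to each $h\in\mathcal H$, with parameters satisfying

$$\sum_h\alpha_h\le C\theta,\qquad\mu\sum_h\alpha_h\,\omega_{0,h}^{-1-\nu}\le C\theta\quad\text{for }\nu\in\{0,\nu_g\}.\tag{24}$$

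*Type I.* Here $\omega=(\kappa/K)(\rho^2\Lambda_k^2b_k^2+\hat Q_k)^{1/2}$ has the required form, and $h=\theta c_k\omega$. We can take $\alpha=C\theta c_k$. Moreover,

$$\omega_0=c_k^2b_kR\,\frac{Lr}{\epsilon K^2}\ge\frac R{64}.$$

Since $\mu=R^{1+\nu_g}\le R$, these functions satisfy (24).

*Type II.* Here $\omega=\omega_0=\kappa\rho b_k$, and Lemma 6 allows $\alpha=C\epsilon/(\kappa c_k^2)$. By (20), $\sum\alpha\le C\epsilon N^{2/9}/\kappa\le C\theta$.

Type II functions occur only when $r^{1+\nu_g}=\epsilon/\kappa^{3+\nu_g}$. This also implies $r\ge\epsilon/\kappa^3$. Hence, for both values of $\nu$,

$$\mu\sum\alpha\,\omega_0^{-1-\nu}\le\frac{C\epsilon}{\kappa^{3+\nu}\rho^{1+\nu}}\sum_k\frac1{c_k^2b_k}\le C\theta.$$

This proves (24).

*The lower level.* The Hessian of $g_0$ has norm at most $3/5$. By (8), its $yy$ block is at least $I/(180M^2)\succeq2\mu I$. By Lemma 8 and (24), the sum $2\mu\sum W_h$ has Hessian norm at most $C\theta\mu$. Its third derivative, and the Hölder constant of that derivative, are at most $C\theta$. So $g$ is $\mu$-strongly convex in $(y,t)$ and meets all the smoothness bounds.

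*The upper level.* We have $\sum_hc_h^2\le\frac18(1-2^{-2/9})^{-1}<1$. Every second derivative of $f$ involving a lower variable vanishes. If $f_0\ne0$, then $r^{1+\nu_f}=\epsilon\le r$, and Lemma 6 gives $\|\nabla^2f_0\|\le C\epsilon/\rho\le C\theta$. Interpolating between its bounds on $D^2P$ and $D^3P$ shows that $\nabla^2f_0$ has $\nu_f$-Hölder constant at most $C\epsilon/\rho^{1+\nu_f}\le C\theta$.

*The hyper-objective.* Let $y$ minimize $g_0(x,\cdot)$, and set $t_h=h(y)$. By the identity in Lemma 8, the gradient of $g$ in $(y,t)$ vanishes there. This point is therefore the lower-level solution. Since $X=X'=x$, substitution gives $\varphi(x)=\epsilon\rho\Phi(x/\rho)$.

The square-root terms of $\Phi$ are minimized at zero. Thus $\varphi(0)-\inf\varphi\le C\epsilon\rho N\le C\theta\Delta\le\Delta$. ∎

### D.5 Proof of Lemma 10

Let the critical coordinate be $y_{j,m}$, with $x_j$ in the block of leaf $i$. The claim holds for $g_0$, because $\mathcal E$ couples only neighbors and $\operatorname{hd}(y_j)$ involves only earlier coordinates.

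Each $\hat Q_k$ is a sum of squares of linear forms. The form $X_{j'+1}-X'_{j'}$ involves only earlier coordinates if $j'<j$, and it vanishes at the point if $j'\ge j$. The input form of a node $i'$ involves only earlier coordinates if $i'\le i$, and it vanishes if $i'>i$. So $\nabla\hat Q_k$ has no later component.

At both $x/\rho$ and $X/\rho$, all outputs $o_{i'}$ with $i'\ge i$ vanish. By Lemma 6, each $P^{(k)}$ locally depends only on entries with index less than $j$. Hence $f_0$, every $h$, and every scale $\omega$ have zero derivative in all later coordinates. The chain rule applied to (10) finishes the proof. ∎

### D.6 Proof of Theorem 2

Translate each $t_h$ by $h(0)$, so that the lower-level solution at $x=0$ is zero. This affects neither Lemma 9 nor Lemma 10. From now on, $y$ denotes the whole lower variable.

For $m\le J$, let $\mathcal V_m$ be the span of the coordinates preceding the $m$-th critical coordinate. Let $\mathcal V_{J+1}$ be the span of those up to and including the last critical coordinate. Lemma 10 gives

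$$z\in\mathcal V_m\quad\Longrightarrow\quad\nabla f(z),\nabla g(z)\in\mathcal V_{m+1}.\tag{25}$$

Differentiating along $\mathcal V_m$ gives the same inclusion for Hessian products with vectors in $\mathcal V_m$.

Enlarge each of the two dimensions by $2J+1$. For matrices $O_x,O_y$ with orthonormal columns, consider the pair

$$f(O_x^\top x,O_y^\top y),\qquad g(O_x^\top x,O_y^\top y)+\tfrac\mu2\big(\|y\|^2-\|O_y^\top y\|^2\big).$$

It satisfies Assumption 1 with the same constants, and its lower-level solution at $x=0$ is zero. Its hyper-objective is $\varphi(O_x^\top x)$.

We choose the columns while running the algorithm, as in [15]. Initially, fix the columns belonging to $\mathcal V_1$. After receiving query $m$, require every column not yet fixed to be orthogonal to the corresponding parts of all query points and product vectors so far. Then fix the new columns belonging to $\mathcal V_{m+1}$. The added dimensions make these choices possible.

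The projected $m$-th query lies in $\mathcal V_m$. By (25), its answer depends only on columns already fixed. All answers are therefore consistent with the final instance.

After at most $J$ queries, choose the remaining columns orthogonal to the output $\hat x$ as well. The root coordinate does not belong to $\mathcal V_{J+1}$, so the last coordinate of $O_x^\top\hat x$ is zero. Lemmas 7 and 9 show that the hyper-gradient at $\hat x$ has norm greater than $\epsilon$.

Finally, $J=NKM$ is at least an absolute constant times $\Delta K\sqrt\kappa/(\epsilon r)$. By (6), $J\ge c\mathcal N$ after decreasing $c$ if necessary. ∎
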